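# On Missing Values as Heteroskedastic Noise

Claude

*Autonomous unpublished manuscript*

### The Price of Ill-Conditioning, Above and Below the Completion Threshold

**Abstract.** Standard methods for covariance estimation and PCA with missing values rescale the observed entries. This turns missingness into noise proportional to the total variance of the data, so strong factors drown weak ones. We show that the true cost is usually much smaller. For every covariance matrix $\Sigma$, a polynomial-time algorithm converts incomplete samples into complete samples with independent heteroskedastic noise. It attains any diagonal noise level $D$ at which the leverages $[\Sigma(\Sigma+D)^{-1}]_{ii}$ lie a logarithmic factor below the observation probabilities, and a converse holds for the sum of the leverages. No assumption on rank, eigengap or coherence is made. For incoherent matrices with $k$ observed entries per sample, roughly the $k$ largest eigenvalues contribute nothing to the noise. We derive rates for covariance estimation, PCA and relaxed Minimum Trace Factor Analysis, with minimax lower bounds of the same form. The curse of ill-conditioning can be removed when $k$ exceeds the rank by logarithmic factors, and no method can remove it when $k$ is a small fraction of the rank.

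## 1 Introduction

PCA and factor analysis are often applied to tables in which most entries are absent. We study the standard model for such data.

**Assumption 1.** The vectors $X_1,\dots,X_n\in\mathbb R^p$ are iid and centered. Their covariance matrix $\Sigma$ has positive diagonal, and $\|\langle u,X_1\rangle\|_{\psi_2}\le K(u^\top\Sigma u)^{1/2}$ for all $u$. Entry $i$ of each vector is observed with known probability $\theta_i>0$, independently of everything else. The expected number of observed entries, $k:=\sum_i\theta_i$, satisfies $k\ge\log n\ge1$.

Throughout, we write
$$p_\theta:=\frac{k}{\theta_{\min}},\qquad \varepsilon_n:=\sqrt{\frac{p_\theta\log n}{n}} .$$
Under *uniform sampling*, $\theta_i\equiv\theta$, we have $k=\theta p$ and $p_\theta=p$. The constants $c,C$ and those hidden in $\lesssim$ depend only on $K$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $D_i$ is the $i$th entry of a diagonal matrix $D$.

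The usual treatment is inverse probability weighting (IPW). If $\delta_{ij}$ indicates that entry $i$ of $X_j$ is observed, then
$$\frac{\delta_{ij}}{\theta_i}X_{ij}=X_{ij}+Z_{ij},\qquad \operatorname{E}(Z_{ij}\mid X)=0,\qquad \operatorname{Var}(Z_{ij})=(\theta_i^{-1}-1)\Sigma_{ii}. \tag{1}$$
Missing values thus become heteroskedastic noise. This identity underlies the covariance estimators of Lounici (2014) and Abdalla (2024). It also underlies the missing-data guarantees for diagonal-deleted PCA (Cai et al., 2021), HeteroPCA (Zhang et al., 2022; Yan et al., 2021) and relaxed Minimum Trace Factor Analysis (MTFA; Li and Shkolnik, 2024).

For complete data, Zhou and Chen (2023) and Li and Shkolnik (2024) removed the condition number from heteroskedastic PCA. The latter also state a bound for missing values, but under a uniform bound on the size of the entries. The strongest factor therefore still sets the error, because the noise in (1) grows with the signal.

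This raises a basic question. How much noise is missingness really equivalent to?

### 1.1 Motivating example

Let $\Sigma$ have rank $r\le cp/\log p$ and incoherent eigenvectors, with $r-1$ eigenvalues equal to $\kappa\ge1$ and one equal to $1$. Sampling is uniform, and we want to estimate the column space to a small constant accuracy.

The noise in (1) has average variance of order $\kappa r/k$, so the guarantees above need a sample size polynomial in $\kappa$. Our results show that there are two regimes.

* If $k\gtrsim r\log p\log n$, then $n\gtrsim p\log n\log(n\kappa)$ samples suffice.
* If $k\le (r-1)/56$, then every method needs $n\gtrsim p(\kappa r/k)^2$ samples. This many suffice, up to logarithmic factors.

Both statements are cases of one formula, which covers every spectrum.

### 1.2 Contributions

* **A reduction for every covariance matrix.** Theorem 3 replaces (1) by a representation whose noise level is set by ridge leverages. The algorithm finds this level from the data. Proposition 4 is a converse, also valid for every $\Sigma$.
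* **Covariance estimation and PCA at any rank.** Theorem 7 estimates $\Sigma$ about as well as one estimates $\Sigma+D$ from complete data. For incoherent $\Sigma$, the IPW noise level $\operatorname{tr}(\Sigma)/k$ is replaced by roughly $k^{-1}\sum_{a>k}\lambda_a$.
* **Relaxed MTFA with missing values.** Theorem 9 gives a $\sin\Theta$ bound with a data-driven tuning parameter. It applies even when each sample reveals fewer entries than there are factors.
* **Lower bounds.** Theorem 10 shows that the tail of the spectrum is an obstruction for every estimator, even on noiseless low-rank data.

## 2 Proposed Reduction and its Properties

Let $c_0>0$ be a small constant, fixed in the proof, and put $q_i:=c_0\theta_i/\log n$.

**Definition 2.** For a diagonal matrix $D\succ0$, the *leverage* of coordinate $i$ is
$$h_i(D):=[\Sigma(\Sigma+D)^{-1}]_{ii}.$$
We call $D$ *admissible* if $h_i(D)\le q_i$ for all $i$.

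The leverage is the weight that the best linear denoiser of $X+D^{1/2}\xi$, with $\xi$ white noise, puts on the coordinate being denoised. Since $h_i(D)\le\Sigma_{ii}/D_i$, the choice $D_i=\Sigma_{ii}/q_i$ is always admissible. This is the IPW level, up to a logarithm. When coordinates can be predicted from one another, far smaller matrices are admissible.

Let $X$ be the $p\times n'$ matrix of the last $n'=\lceil n/2\rceil$ complete samples.

**Theorem 3 (Reduction).** *Let $D$ be admissible and suppose that*
$$n\ge Cp_\theta\log n\cdot\log(n\gamma),\qquad \gamma:=1\vee\max_i\Sigma_{ii}/D_i. \tag{2}$$
*Algorithm 1, which knows neither $\Sigma$ nor $D$, returns two matrices*
$$Y'=X+Z',\qquad Y''=X+Z''$$
*and a diagonal matrix $\hat D\succ 0$ that depends only on the first $\lfloor n/2\rfloor$ samples. There are a $\sigma$-field $\mathcal G\supseteq\sigma(X,\hat D)$ and an event $\mathcal E\in\mathcal G$ of probability at least $1-n^{-3}$ such that:*

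1. *Given $\mathcal G$, all entries of $Z'$ and $Z''$ are independent and centered.*
2. *On $\mathcal E$, each entry in row $i$ has conditional variance at most $\hat D_i$ and absolute value at most $(\hat D_i/\theta_i)^{1/2}$.*
3. *On $\mathcal E$, we have $\hat D\preceq D$ and $h_i(\hat D)\le1/2$ for all $i$.*

The ratio $\gamma$ of signal to noise enters only through a logarithm in the sample size. The next result shows that leverage is the right quantity to constrain.

**Proposition 4 (Converse).** *Let the data be Gaussian. Suppose that a procedure, which may know $\Sigma$, computes $Y=X_n+Z$ from the incomplete sample. Suppose that $\mathcal G\supseteq\sigma(X_n)$, and that $\operatorname{E}(Z\mid\mathcal G)=0$ and $\operatorname{Var}(Z\mid\mathcal G)\preceq D$ on an event in $\mathcal G$ of probability at least $1-(p+1)^{-2}$. Then*
$$\sum_i h_i(D)\le 1+\sum_i\theta_i .$$

The sufficient condition, summed over $i$, is therefore necessary up to the logarithm. For incoherent matrices both conditions depend only on the spectrum.

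**Definition 5.** Let $L=\sum_{a\le r}\lambda_au_au_a^\top$, with $\lambda_1\ge\dots\ge\lambda_r\ge0$ and orthonormal $u_a$. We call $L$ *$\mu$-incoherent* if $\sum_{a\le s}u_{a,i}^2\le\mu s/p$ for all $i$ and all $s\le r$. Define
$$\rho_L(t):=\inf\Big\{\rho>0:\ \sum_a\frac{\lambda_a}{\lambda_a+\rho}\le t\Big\}.$$

The function $\rho_L$ vanishes for $t\ge\operatorname{rank}L$, and it measures the tail of the spectrum:
$$\frac1{2t}\sum_{a>2t}\lambda_a\ \le\ \rho_L(t)\ \le\ \frac2t\sum_{a>t/2}\lambda_a. \tag{3}$$

**Lemma 6.** *Let sampling be uniform and let $\Sigma=L+\Psi$, where $L$ is $\mu$-incoherent of any rank and $0\preceq\Psi\preceq\omega^2I$. Then $\nu I$ is admissible for every positive*
$$\nu\ \ge\ \rho_L\Big(\frac{c_0k}{2\mu\log n}\Big)+\frac{2\omega^2\log n}{c_0\theta}. \tag{4}$$

For $D=\nu I$, condition (2) follows from
$$n\ge Cp\log n\cdot\log\big(n(1+\lambda_1/\nu)\big). \tag{5}$$

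We outline the proof of Theorem 3. A subspace that predicts the data well gives an unbiased imputation with little noise. Imputed data with little noise give, by PCA, a better subspace. The difficulty is to keep this loop running when $\Sigma$ has no eigengap and no incoherence. We do so by learning a scale $D_i$ for each coordinate and halving it only while its leverage is small. The subspace produced by a regression step then inherits small leverages from $\Sigma$, through a deterministic comparison (Lemma 13(c)). The scales keep falling until they pass below $D$.

## 3 Statistical Guarantees

The two outputs have independent noise, so their cross product is unbiased, including on the diagonal. We set
$$\hat\Sigma:=\frac1{2n'}\big(Y'Y''^\top+Y''Y'^\top\big).$$

### 3.1 Covariance estimation and PCA

**Theorem 7.** *Let $D$ be admissible, assume (2), and put $\Gamma=\Sigma+D$. Let $A,B$ be fixed matrices with $p$ columns and at most $p$ rows. With probability at least $1-2n^{-3}$,*
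$$\begin{aligned}\|A(\hat\Sigma-\Sigma)B^\top\|\lesssim{}&\big(\|A\Gamma^{1/2}\|\,\|B\Gamma^{1/2}\|_F+\|A\Gamma^{1/2}\|_F\|B\Gamma^{1/2}\|\big)\sqrt{\frac{\log n}{n}}\\&+\|AD^{1/2}\|\,\|BD^{1/2}\|\,\varepsilon_n^2 .\end{aligned}$$
*In particular, the choice $A=B=\Gamma^{-1/2}$ gives*
$$-C\varepsilon_n(\Sigma+D)\ \preceq\ \hat\Sigma-\Sigma\ \preceq\ C\varepsilon_n(\Sigma+D). \tag{6}$$
*The bound (6) also holds with $\hat D$ in place of $D$.*

**Corollary 8.** *Let sampling be uniform and let $\Sigma$ be $\mu$-incoherent, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Let $\nu>0$ satisfy (4) and (5) with $L=\Sigma$ and $\omega=0$. Each of the following holds with probability at least $1-n^{-2}$.*

*(a) The covariance error satisfies*
$$\|\hat\Sigma-\Sigma\|^2\lesssim\frac{\log n}{n}(\lambda_1+\nu)\sum_{b\ge1}(\lambda_b+\nu).$$

*(b) If $s\le p/2$, $\lambda_s>0$ and $\lambda_{s+1}\le\lambda_s/2$, the leading $s$ eigenvectors of $\hat\Sigma$ and $\Sigma$ satisfy*
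$$\|\sin\Theta(\hat U_s,U_s)\|^2\lesssim\frac{\log n}{n}\cdot\frac{\lambda_s+\nu}{\lambda_s^2}\Big(s\lambda_{s+1}+\sum_{b>s}(\lambda_b+\nu)\Big).$$

### 3.2 Factor model

Now let $\Sigma=L+\Psi$, where $L=U\Lambda U^\top$ has rank $r$ and $\Psi$ is an unknown diagonal matrix with $0\preceq\Psi\preceq\omega^2I$. We pass $\hat\Sigma$ to the relaxed MTFA program of Li and Shkolnik (2024):
$$\underset{\mathscr L\succeq0,\ \mathscr D\text{ diagonal}}{\text{minimize}}\quad\tau\|\mathscr L\|_*+\tfrac12\|\hat\Sigma-\mathscr L-\mathscr D\|_F^2. \tag{7}$$
Let $\hat L$ be the optimal $\mathscr L$, and let $\hat U$ hold its leading $r$ eigenvectors.

**Theorem 9 ($\sin\Theta$ theorem with missing values).** *Let sampling be uniform, and let $L$ be $\mu$-incoherent with $\mu r\le p/1000$. Let $\nu>0$ satisfy (4) and (5). Take $\tau=C_1\varepsilon_n\|\hat D\|$ for a suitable constant $C_1$. With probability at least $1-n^{-2}$,*
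$$\|\sin\Theta(\hat U,U)\|\lesssim\sqrt{\frac{p\log n}{n}}\left(\sqrt{\frac{\nu}{\lambda_r}}+\frac{\nu}{\lambda_r}\right). \tag{8}$$

No relation between $k$ and $r$ is assumed. By (3), the largest $c_0k/(4\mu\log n)$ eigenvalues can be increased freely without changing the bound, as long as (5) holds.

### 3.3 Lower bounds

Fix $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_p\ge0)$ with $p\ge2$. Let $\mathcal C(\Lambda)$ be the set of $(32\log p)$-incoherent matrices with this spectrum.

**Theorem 10.** *Let the data be Gaussian and let sampling be uniform. Put $\rho=\rho_\Lambda(28k)$ and assume $\lambda_p+\rho>0$. For every estimator and each statement below, there is a $\Sigma\in\mathcal C(\Lambda)$ under which the inequality holds with probability at least $1/100$.*

*(a) If $\lambda_2\le\lambda_1/2$, then*
$$\|\hat\Sigma-\Sigma\|^2\gtrsim\lambda_1^2\wedge\frac1n(\lambda_1+\rho)\sum_{b\ge2}(\lambda_b+\rho).$$

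*(b) If $\lambda_{s+1}<\lambda_s$, then*
$$\|\sin\Theta(\hat U_s,U_s)\|^2\gtrsim1\wedge\frac1n\sum_{b>s}\frac{(\lambda_s+\rho)(\lambda_b+\rho)}{(\lambda_s-\lambda_b)^2}.$$

**Corollary 11.** *Fix the spectrum of $L$, of rank $r\le p/2$, and let $\Psi=\omega^2I$. Put $\underline\nu=\rho_L(28k)+\omega^2/\theta$. For every estimator there is a $(32\log p)$-incoherent $L$ with this spectrum such that, for Gaussian data, with probability at least $1/100$,*
$$\|\sin\Theta(\hat U,U)\|\gtrsim1\wedge\sqrt{\frac pn}\left(\sqrt{\frac{\underline\nu}{\lambda_r}}+\frac{\underline\nu}{\lambda_r}\right).$$

**Remark 12.** Take $\mu=32\log p$. Theorem 9 and Corollary 11 then differ only by logarithmic factors, one of which lies inside the argument of $\rho_L$. They agree up to logarithms when $r\le c_0k/(2\mu\log n)$, and also when $\rho_L$ decays at most polynomially between the two arguments. For exponentially decaying spectra the gap can be larger.

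In the example of Section 1.1, the first regime has $\rho_L=0$ in (4). The second has $\rho_L(28k)\ge\kappa(r-1)/(56k)$, while $\rho_L(t)\le\kappa r/t$ always holds. This proves both claims made there.

For a full-rank example, take $\lambda_a=a^{-\alpha}$ with fixed $\alpha>1$, and let $k\le p/112$. By (3), $\rho_\Lambda(t)\asymp t^{-\alpha}$ for $2\le t\le p/4$. For $n\gtrsim p\log^2n$, Corollary 8 and Theorem 10 give the minimax spectral norm rate
$$\sqrt{\frac{1+pk^{-\alpha}}{n}},$$
up to logarithmic factors. Observing about $p^{1/\alpha}$ of the $p$ entries already gives the complete-data rate.

## 4 Proposed Algorithm

### 4.1 Unbiased imputation

We first split the observation pattern. Put $\pi_i=1-(1-\theta_i)^{1/3}\in[\theta_i/3,\theta_i]$. For each entry, draw three indicators $\delta^0,\delta',\delta''$ from the law of three independent Bernoulli$(\pi_i)$ variables, conditioned on their maximum being the observed indicator. Unconditionally, this gives three independent patterns, each contained in the observed one. For a given sample, let $W=\operatorname{diag}(\delta_i^0/\pi_i)$, and define $W'$ and $W''$ likewise.

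A *state* is a pair $(D,\mathscr U)$, where $D\succ0$ is diagonal and $\mathscr U$ is a subspace of $\mathbb R^p$. Let $U$ be an orthonormal basis of $D^{-1/2}\mathscr U$, and let $P=UU^\top$. For the rescaled sample $x=D^{-1/2}X_j$, define
$$\begin{gathered}\tilde x=U(U^\top WU)^{+}U^\top Wx,\qquad w=x-\tilde x,\\ Y_j'=D^{1/2}(\tilde x+W'w),\qquad Y_j''=D^{1/2}(\tilde x+W''w).\end{gathered} \tag{9}$$
The vectors $Y_j'$ and $Y''_j$ use only observed entries. Moreover,
$$Y_j'-X_j=D^{1/2}(W'-I)w, \tag{10}$$
and likewise for $Y''_j$. The noise is now proportional to the residual $w$. When $\mathscr U=\{0\}$, this is IPW.

### 4.2 Learning the state

Let $a=500$ and $m=\lceil C_0p_\theta\log n\rceil$. The constant $C_0$ is large and the constant $\eta$ is small. We have not optimized any of them.

> **Algorithm 1.** Cut the first $\lfloor n/2\rfloor$ samples into batches of size $m$, discarding any remainder.
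>
> **Initialize.** Set $\mathscr U=\{0\}$. Set $D_i$ to $2n^2$ times the mean of the observed $X_{ij}^2$ in the first batch.
>
> **For each further batch:**
>
> 1. *Impute.* Form the $p\times m$ matrices $Y',Y''$ by (9).
> 2. *Lower the scales.* Let $\hat g_i$ be $P_{ii}$ plus the mean of $w_{ij}^2$ over $\{j:\delta'_{ij}=1\}$. Halve $D_i$ for every $i$ with $\hat g_i\le54a^2q_i$.
> 3. *Extract scores.* With the new $D$, let $V\in\mathbb R^{m\times d}$ hold the right singular vectors of $(mD)^{-1/2}Y'$ whose singular values are at least $1$. Let $J=\{j:\|V_{j\cdot}\|^2\le d/(\eta m)\}$.
> 4. *Regress.* Set $\mathscr U=\operatorname{col}(Y''_JV_J)$, where $Y''_J$ keeps the columns in $J$ and $V_J$ keeps the rows in $J$.
>
> **Return** $\hat D=D$ and the imputations (9) of the last $n'$ samples in the final state.

Empty means are set to $1$. The cost is one least squares fit per sample and a constant number of SVDs per batch.

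## 5 Connections to Literature

### 5.1 Estimation with missing values

Abdalla (2024), sharpening Lounici (2014), obtains the rate $\theta^{-1}(\|\Sigma\|\operatorname{tr}\Sigma/n)^{1/2}$. Their optimality statements concern the worst case for a given effective rank. Theorem 7 adapts to the individual matrix, and Remark 12 shows that the gain can be a power of $p$. Their results allow $n<p$, and Abdalla's allows heavy tails and unknown $\theta$. Ours do not.

Zhu, Wang and Samworth (2019) prove a minimax lower bound for rank one. Their primePCA alternates least squares imputation with PCA and is the closest predecessor of Algorithm 1. Its guarantee is local and noiseless, and depends on the condition number. Dobriban, Leeb and Singer (2016) and Ipsen and Hansen (2019) describe missingness as a loss of signal-to-noise ratio in spiked models.

Matrix completion algorithms can avoid polynomial dependence on the condition number (Hardt and Wootters, 2014; Kelner et al., 2023). We borrow from them the use of fresh batches at decreasing scales and the trimming of heavy rows. They need more than $r$ entries per column and treat everything beyond rank $r$ as error. One-sided completion (Cao, Liang and Valiant, 2023; Zhang et al., 2026) uses fewer entries and works from pairwise products.

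### 5.2 Ridge leverage

The correction in (9) is augmented inverse probability weighting (Robins, Rotnitzky and Zhao, 1994). Ridge leverages appear in Alaoui and Mahoney (2015), and the idea of reweighting coordinates until all leverages are small is due to Cohen et al. (2015). That subsampling or sketching acts like a ridge penalty is known in numerical linear algebra (Mutný, Dereziński and Krause, 2020; Dereziński et al., 2020). In those works the matrix is given. Here it must be learned from the same kind of incomplete data. Our lower bound applies the van Trees inequality on the orthogonal group, following Wahl (2021).

## A Appendix: Proofs

### A.1 Auxiliary lemmas

We write "w.h.p." for conditional probability at least $1-n^{-10}$. Each proof uses $O(n^2)$ such events, and (2) makes $n$ large, so their total failure probability is below $n^{-3}$. Besides the scalar Chernoff and Bernstein bounds, we use four published inequalities. All dimensions below are at most $2n$.

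**(T1)** (Tropp, 2012, Theorem 1.6.) Let $M_l$ be independent centered matrices with $\|M_l\|\le\beta$. Let $v$ bound both $\|\sum\operatorname{E}M_lM_l^\top\|$ and $\|\sum\operatorname{E}M_l^\top M_l\|$. Then $\|\sum M_l\|\lesssim\sqrt{v\log n}+\beta\log n$ w.h.p.

**(T2)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) A $d_1\times d_2$ matrix with independent centered entries, of variance at most $\sigma^2$ and absolute value at most $\beta$, has norm $\lesssim\sigma\sqrt{d_1+d_2}+\beta\sqrt{\log n}$ w.h.p.

**(T3)** (Vershynin, 2018, Theorem 4.6.1.) Let $G$ be a $d\times N$ matrix with independent, centered, isotropic, $K$-sub-Gaussian columns. With probability at least $1-2e^{-t^2}$, we have $\big|\|G^\top u\|-\sqrt N\big|\le C(\sqrt d+t)$ for all unit $u$.

**(T4)** (Koltchinskii and Lounici, 2017, Theorem 9.) Consider $N$ iid vectors that are sub-Gaussian as in Assumption 1, with covariance $\Sigma_0$. Put $\bar r=\operatorname{tr}\Sigma_0/\|\Sigma_0\|+\log n$. If $\bar r\le N$, their sample covariance is within $C\|\Sigma_0\|\sqrt{\bar r/N}$ of $\Sigma_0$ w.h.p.

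**Lemma 13.** *Let $S=D^{-1/2}\Sigma D^{-1/2}$.*

*(a) The leverage $h_i(D)$ is nondecreasing in $\Sigma$. If $D\preceq sD'$ with $s\ge1$, then $D_ih_i(D)\le sD_i'h_i(D')$.*

*(b) For every orthogonal projector $P$, we have $h_i(D)\le P_{ii}+(P^\perp SP^\perp)_{ii}$.*

*(c) If $0\preceq B\preceq tS$ and $B\preceq tI$, then $B_{ii}\le2t\,h_i(D)$.*

*Proof.* Minimizing the quadratics gives
$$D_ih_i(D)=\min_v\{(e_i-v)^\top\Sigma(e_i-v)+v^\top Dv\},\qquad h_i(D)=\min_v\{(e_i-v)^\top S(e_i-v)+\|v\|^2\}.$$
The first formula gives (a). The second, with $v=Pe_i$, gives (b). For (c), use $B_{ii}\le2(e_i-v)^\top B(e_i-v)+2v^\top Bv$ and minimize over $v$. ∎

The next lemma is a variant of the $\sin\Theta$ theorem of Li and Shkolnik (2024). Write $\mathrm P_{\rm diag}$ and $\mathrm P^\perp_{\rm diag}$ for the diagonal and off-diagonal parts of a matrix. Let $\mathcal D_\tau^+$ replace each eigenvalue $\lambda$ by $(\lambda-\tau)_+$. We use their characterization of $\hat L$ as the unique solution of
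$$\hat L=\mathcal D_\tau^+(\mathrm P^\perp_{\rm diag}\hat\Sigma+\mathrm P_{\rm diag}\hat L).$$

**Lemma 14.** *Let $\dot L\succeq0$ have rank $r$, and suppose the projector $P$ onto its range satisfies $\max_i\|Pe_i\|\le1/20$. If $\tau\ge2\|\mathrm P^\perp_{\rm diag}(\hat\Sigma-\dot L)\|$ and $\tau>0$, then $\operatorname{rank}\hat L\le r$ and $\|\hat L-\dot L\|\le2\tau$.*

*Proof.* For diagonal $\Delta$ with $\|\Delta\|\le\tau/2$, put $E=\mathrm P^\perp_{\rm diag}(\hat\Sigma-\dot L)+\Delta$ and $L_\Delta=\mathcal D_\tau^+(\dot L+E)$. Since $\|E\|\le\tau$, Weyl's inequality gives $\operatorname{rank}L_\Delta\le r$. Since $\dot L+E\succeq-\tau I$, thresholding moves it by at most $\tau$. Thus $\|L_\Delta-\dot L\|\le2\tau$.

An eigenvector $u$ of $\dot L+E$ with eigenvalue $\lambda>\tau$ satisfies $P^\perp u=P^\perp Eu/\lambda$. Hence
$$\|P^\perp L_\Delta P^\perp\|\le\tau^2\sup_{\lambda>\tau}\frac{\lambda-\tau}{\lambda^2}=\frac\tau4 .$$
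Writing $e_i=Pe_i+P^\perp e_i$, we obtain
$$|(L_\Delta-\dot L)_{ii}|\le2\tau\big(\tfrac1{400}+\tfrac1{10}\big)+\tfrac\tau4<\tfrac\tau2 .$$
By Brouwer's theorem, the continuous map $\Delta\mapsto\mathrm P_{\rm diag}(L_\Delta-\dot L)$ has a fixed point. At that point $L_\Delta=\hat L$. ∎

### A.2 Section 2

#### A.2.1 Proof of Theorem 3

In this proof, $D^*$ is the admissible matrix in the statement and $D$ is the current iterate. For a state $(D,\mathscr U)$, put
$$S=D^{-1/2}\Sigma D^{-1/2},\qquad R=P^\perp SP^\perp,\qquad g_i=P_{ii}+R_{ii}.$$
Recall that $a=500$, and let $b=2000a^3$. Call the state *good* if, for all $i$,
$$\|R\|\le a,\qquad g_i\le a\,(h_i(D)+q_i),\qquad h_i(D)\le bq_i. \tag{11}$$
In a good state,
$$g_i\le 6ab\,c_0\pi_i/\log n. \tag{12}$$

We first fix a small absolute constant $\epsilon_0\le 1/2$. We then choose $\eta$ and $c_0$ small, and finally $C_0$ large. Steps 1–3 condition on the earlier batches and assume that the current state is good.

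**Step 1: the residuals are small.** Suppose that vectors $t_i$ satisfy $\|t_i\|^2\le g_i$ and $\sum t_it_i^\top\preceq aI$. By (12), we may apply (T1) to $\sum(\delta_i^0/\pi_i-1)t_it_i^\top$ with $\beta=6abc_0/\log n$ and $v=a\beta$. For small $c_0$, this sum has norm at most $1/2$ w.h.p. Taking for $t_i$ the rows of $U$, and then those of $R^{1/2}$, gives
$$U^\top WU\succeq I/2,\qquad R^{1/2}WR^{1/2}\preceq2aI .$$

The vector $x^\perp=P^\perp x$ has covariance $R$ and is independent of $W$. On the event above,
$$w=x^\perp-U(U^\top WU)^{-1}U^\top Wx^\perp .$$
Given $W$, coordinate $i$ of the last term has standard deviation at most
$$P_{ii}^{1/2}\,\|(U^\top WU)^{-1}U^\top W^{1/2}\|\,\|W^{1/2}R^{1/2}\|\le2\sqrt{aP_{ii}} .$$
So $v_i:=\operatorname{E}(w_i^2\mid W)$ satisfies $|\sqrt{v_i}-\sqrt{R_{ii}}|\le2\sqrt{aP_{ii}}$. It follows that
$$\frac{g_i}{9a}\le P_{ii}+v_i\le9a\,g_i. \tag{13}$$

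Given $W$, the residual $w_i$ is a linear functional of $x$. Hence $w_i^2\le Cv_i\log n$ w.h.p. By (12) and (13), for small $c_0$, all entries of the batch satisfy
$$w_{ij}^2\le\epsilon_0^2\pi_i. \tag{14}$$

Now condition on the complete data and on the pattern $\delta^0$. The rescaled noise entries in (10) are $(\delta'_{ij}/\pi_i-1)w_{ij}$ and $(\delta''_{ij}/\pi_i-1)w_{ij}$. They are independent and centered, and under (14) they have
$$\text{variance}\le\epsilon_0^2,\qquad\text{absolute value}\le\epsilon_0/\sqrt{\pi_i}. \tag{15}$$

**Step 2: the scales fall and the leverages stay small.** Since $m\pi_i\ge(C_0/3)\log n$, the mean defining $\hat g_i$ has at least $(C_0/6)\log n$ terms w.h.p. Given the patterns, these terms are independent. By (13), their sub-exponential norms are at most $Cag_i$. For large $C_0$, Bernstein's inequality puts their mean within $g_i/(18a)$ of its conditional expectation w.h.p. Thus
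$$\frac{g_i}{18a}\le\hat g_i\le18a\,g_i. \tag{16}$$

Let $D^+\preceq D$ be the updated matrix. If $D_i$ is not halved, Lemma 13(a) gives $h_i(D^+)\le h_i(D)\le bq_i$. If it is halved, Lemma 13(a,b) and (16) give
$$h_i(D^+)\le2h_i(D)\le2g_i\le36a\cdot54a^2q_i\le bq_i .$$
So $D^+$ satisfies the last condition in (11).

We next show that
$$D\preceq sD^*\text{ with }s\ge1\quad\Longrightarrow\quad D^+\preceq\tfrac s2D^*. \tag{17}$$
Only coordinates with $D_i>sD_i^*/2$ need checking. For these, Lemma 13(a) gives $h_i(D)\le sD^*_iq_i/D_i<2q_i$. By (11) and (16), $\hat g_i\le18a\cdot3aq_i$. Hence $D_i$ is halved, which proves (17).

**Step 3: the new subspace makes the state good.** In this step, $X$, $Y'=X+Z'$ and $Y''=X+Z''$ denote the batch matrices multiplied on the left by $(mD^+)^{-1/2}$. The symbols $S$ and $h_i$ refer to $D^+$. Put $\zeta=1/100$.

*Two events.* We apply (T2) with (15), using $m\ge p$ and $m\pi_i\ge\log n$. Passing from $D$ to $D^+$ multiplies norms by at most $\sqrt2$. For small $\epsilon_0$ we therefore have, w.h.p.,
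$$\|Z'\|\le\zeta,\qquad\|Z''\|\le\zeta. \tag{18}$$
Also, w.h.p.,
$$XX^\top\preceq2S,\qquad X_JX_J^\top\succeq S/2\quad\text{for all }J\text{ with }|J^c|\le\eta m. \tag{19}$$
To see (19), whiten the samples on the range of $\Sigma$, which gives a matrix $G$ as in (T3). For large $C_0$, we have $\frac34mI\preceq GG^\top\preceq2mI$. Next apply (T3) to every set $I$ of $\lfloor\eta m\rfloor$ columns, with $t^2=\eta m\log(e/\eta)+12\log n$. There are at most $(e/\eta)^{\eta m}$ such sets. For small $\eta$ and large $C_0$, a union bound gives $\|G_I\|^2\le m/4$ for all of them, and (19) follows.

*Trimming preserves the scores.* Since $\|V\|_F^2=d$, the set $J$ in the algorithm has $|J^c|\le\eta m$. Let $v\in\mathbb R^d$ be a unit vector. The retained singular values are at least $1$, so $Vv=Y'^\top u$ for some $u$ with $\|u\|\le1$. By (18) and (19),
$$\|V_Jv\|=\|Y_J'^\top u\|\ge\tfrac12\|X^\top u\|-\zeta\ge\tfrac12(1-\zeta)-\zeta\ge0.48 .$$
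Thus $Q=V_J(V_J^\top V_J)^{-1/2}$ has orthonormal columns, and its rows have squared norm at most $5d/(\eta m)$.

Every unit vector in the range of $Q$ has the form $z=V_Jv/\|V_Jv\|$. It satisfies $\|Y'_Jz\|\ge u^\top Y'_Jz=\|V_Jv\|\ge0.48$. Therefore
$$A:=X_JQ\quad\text{has}\quad\sigma_{\min}(A)\ge0.47 .$$

*The noiseless regression has small leverages.* We have
$$Y'_J=Y'VV_J^\top+[Y'(I-VV^\top)]_J .$$
The first term vanishes when multiplied on the right by $I-QQ^\top$, and the second has norm at most $1$. So $B:=X_J(I-QQ^\top)X_J^\top$ satisfies $\|B\|\le(1+\zeta)^2$. By (19),
$$S/2\preceq AA^\top+B\preceq2S. \tag{20}$$
The projector $P_A$ onto the range of $A$ satisfies $P_A\preceq AA^\top/0.47^2\preceq10S$. Lemma 13(c) now yields
$$B_{ii}\le4h_i,\qquad(P_A)_{ii}\le20h_i,\qquad d=\operatorname{tr}P_A\le20b\sum_lq_l. \tag{21}$$

*The regression noise has small rows.* Put $N=Z''_JQ$, so that $\|N\|\le\zeta$. The objects $D^+,J,Q$ and the bounds (21) do not depend on $\delta''$. Condition on everything else and apply (T1) to $N_{i\cdot}=\sum_{j\in J}Z''_{ij}Q_{j\cdot}$. By (15), w.h.p.,
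$$\|N_{i\cdot}\|^2\lesssim\frac{d\log n}{m}+\frac{d\log^2n}{\eta\pi_im^2}\lesssim\frac{d\log n}{m}.$$
Since $\sum_lq_l\le p_\theta q_i$, a large $C_0$ gives $\|N_{i\cdot}\|^2\le q_i$.

*Verification of (11).* The new projector $P$ has range $\operatorname{col}(A+N)$. Let $T=(A^\top A)^{-1/2}$, so that $\|T\|\le3$ and $AT$ has orthonormal columns. Then $\sigma_{\min}((A+N)T)\ge0.97$, and
$$P_{ii}\le\frac{2(P_A)_{ii}+18\|N_{i\cdot}\|^2}{0.97^2}\le43(h_i+q_i).$$
Because $P^\perp A=-P^\perp N$, inequality (20) gives $R\preceq2P^\perp B'P^\perp$, where $B'=B+NN^\top$. Here $\|B'\|\le2$ and $B'_{ii}\le4h_i+q_i$. Hence $\|R\|\le4$ and
$$R_{ii}\le4B'_{ii}+4\|B'\|P_{ii}\le360(h_i+q_i).$$
So $g_i\le403(h_i+q_i)$, and the new state is good. If $d=0$, the same bounds hold with $A$ and $N$ empty.

**Step 4: conclusion.** By the Chernoff and Bernstein bounds, the initial scales satisfy $n^2\Sigma_{ii}\le D_i\le4n^2\Sigma_{ii}$ w.h.p. Also $p\le n$ and $1/q_i\le p_\theta/c_0\le n$. Thus $h_i(D)\le g_i=S_{ii}\le q_i/p$ and $\|R\|\le\operatorname{tr}S\le1$. The initial state is therefore good, and $D\preceq4n^2\gamma D^*$.

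By Steps 1–3, every later state is good. Condition (2) provides at least $\log_2(4n^2\gamma)$ updates. Since $D$ never increases, (17) gives $\hat D\preceq D^*$. For small $c_0$, we also have $h_i(\hat D)\le bq_i\le1/2$.

Let $\mathcal G$ be generated by all complete samples, all patterns of the first $\lfloor n/2\rfloor$ samples, and the patterns $\delta^0$ of the others. Assertion 1 follows from (10). Assertion 2 follows from Step 1, applied to the last $n'$ samples, because $3\epsilon_0^2\le1$. All the events used belong to $\mathcal G$, and we take $\mathcal E$ to be their intersection. ∎

#### A.2.2 Proof of Proposition 4

Write $X_n=F\xi$, where $F$ has full column rank $d$ and $\xi\sim N(0,I_d)$. Put $H=F^\top(\Sigma+D)^{-1}$, and let $\mathcal E$ be the event in the statement. Since $HY-\xi=(HF-I)\xi+HZ$ and the cross term has conditional mean zero on $\mathcal E$,
$$\operatorname{E}\big[\|HY-\xi\|^21_{\mathcal E}\big]\le\|HF-I\|_F^2+\operatorname{tr}(HDH^\top)=d-\sum_ih_i(D).$$

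Let $\Omega$ be the set of observed coordinates of $X_n$. Given everything available to the procedure, $\xi$ is Gaussian, and its covariance is a projector of rank at least $d-|\Omega|$. So $\|HY-\xi\|^2$ stochastically dominates a chi-square variable $V$ with $(d-|\Omega|)_+$ degrees of freedom. Couple them so that $\|HY-\xi\|^2\ge V$. We have $\operatorname{E}V\ge d-k$ and $\operatorname{E}V^2\le(p+1)^2$. By Cauchy–Schwarz, $\operatorname{E}[V1_{\mathcal E}]\ge d-k-1$. Comparing the two bounds proves the claim. ∎

#### A.2.3 Proofs of (3) and Lemma 6

For the upper bound in (3), bound the terms with $a\le t/2$ by $1$ and the others by $\lambda_a/\rho$. For the lower bound, suppose $\sum_a\lambda_a/(\lambda_a+\rho)\le t$. Then at most $2t$ eigenvalues are at least $\rho$, and each remaining term is at least $\lambda_a/(2\rho)$.

For the lemma, apply Lemma 13(a) to $\Sigma\preceq L+\omega^2I$ and sum by parts:
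$$h_i(\nu I)\le\frac{\omega^2}{\nu}+\sum_a\frac{\lambda_a}{\lambda_a+\nu}u_{a,i}^2\le\frac{\omega^2}\nu+\frac\mu p\sum_a\frac{\lambda_a}{\lambda_a+\nu}.$$
By (4), each of the two terms is at most $q_i/2$. ∎

### A.3 Section 3

#### A.3.1 Proof of Theorem 7

We condition on the first $\lfloor n/2\rfloor$ samples and their patterns. The argument uses only $\hat D\preceq D$, so it also covers $D=\hat D$ with $A=B=(\Sigma+\hat D)^{-1/2}$. Write $\alpha,\alpha_F$ for the spectral and Frobenius norms of $A\Gamma^{1/2}$, and $\beta,\beta_F$ for those of $B\Gamma^{1/2}$. The claimed bound is symmetric in $A$ and $B$, so it suffices to treat
$$Y'Y''^\top=XX^\top+Z'Y''^\top+XZ''^\top .$$

For the first term, apply (T4) to the stacked vectors $(AX_j/\alpha,\,BX_j/\beta)$. Their covariance has norm at most $2$ and trace at most $\alpha_F^2/\alpha^2+\beta_F^2/\beta^2$. Hence
$$\|A(XX^\top/n'-\Sigma)B^\top\|\lesssim(\alpha\beta_F+\alpha_F\beta)\sqrt{\log n/n}.$$

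For the second term, put $M=BY''$. By (T2) and (T3), $Y''Y''^\top\preceq Cn\Gamma$ w.h.p. So $\|M\|\lesssim\sqrt n\,\beta$ and $\|M\|_F\lesssim\sqrt n\,\beta_F$. Sub-Gaussianity of $X_j$ and (T1) for $BZ''_j$ give
$$\max_j\|M_j\|\lesssim\beta_F\sqrt{\log n}+\|BD^{1/2}\|\,\theta_{\min}^{-1/2}\log n .$$

Condition on $\mathcal G$ and $Z''$, and apply (T1) to $AZ'M^\top=\sum_{i,j}Z'_{ij}(Ae_i)M_j^\top$. The variance parameter is at most $\alpha^2\|M\|_F^2\vee\alpha_F^2\|M\|^2$. Each summand has norm at most $\|AD^{1/2}\|\theta_{\min}^{-1/2}\max_j\|M_j\|$. Since $k\ge\log n$, we have $\log^2n/(n\theta_{\min})\le\varepsilon_n^2\le1$. Therefore
$$\frac1{n'}\|AZ'M^\top\|\lesssim(\alpha\beta_F+\alpha_F\beta)\sqrt{\frac{\log n}n}+\|AD^{1/2}\|\,\|BD^{1/2}\|\,\varepsilon_n^2 .$$

The third term is handled in the same way, by bounding $BZ''M^\top$ with $M=AX$. ∎

#### A.3.2 Proof of Corollary 8

Take $D=\nu I$. Part (a) is Theorem 7 with $A=B=I$.

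For (b), put $E=\hat\Sigma-\Sigma$. By (6), $\pm E\preceq\epsilon(\Sigma+\nu I)$ with $\epsilon=C\varepsilon_n\le1/20$. If $\epsilon\nu>\lambda_s/20$, the claimed bound exceeds a constant and there is nothing to prove.

Otherwise, write $\Lambda_1=\operatorname{diag}(\lambda_1,\dots,\lambda_s)$, $E_{11}=U_s^\top EU_s$ and $E_{12}=U_s^\top EU_\perp$. Then $\Lambda_1+E_{11}\succeq0.9\Lambda_1$. By eigenvalue monotonicity, the diagonal matrix $\hat\Lambda_2$ of the last $p-s$ eigenvalues of $\hat\Sigma$ has norm at most $0.6\lambda_s$. The matrix $T=U_s^\top\hat U_\perp$ satisfies
$$(\Lambda_1+E_{11})T+E_{12}U_\perp^\top\hat U_\perp=T\hat\Lambda_2 .$$
It follows that
$$\|\sin\Theta\|=\|T\|\le3\|(\Lambda_1+E_{11})^{-1}E_{12}\|\le4\lambda_s^{-1/2}\|\Lambda_1^{-1/2}E_{12}\| .$$

Apply Theorem 7 with $A=\lambda_s^{-1/2}\Lambda_1^{-1/2}U_s^\top$ and $B=U_\perp^\top$. Here
$$\alpha^2=\frac{\lambda_s+\nu}{\lambda_s^2},\qquad\alpha_F^2\le s\alpha^2,\qquad\beta^2=\lambda_{s+1}+\nu,\qquad\beta_F^2=\sum_{b>s}(\lambda_b+\nu).$$
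Since $s\nu\le p\nu/2\le\beta_F^2$, both the term involving $s\nu$ and the remainder $\nu\varepsilon_n^2/\lambda_s$ are absorbed. ∎

#### A.3.3 Proof of Theorem 9

Put $\hat\nu=\|\hat D\|$, so that $\hat\nu\le\nu$. By Lemma 13(a), $\Psi_i/(\Psi_i+\hat D_i)\le h_i(\hat D)\le1/2$. Thus $\Psi\preceq\hat D$, and (6) with $\hat D$ gives
$$\hat\Sigma-\Sigma=(L+\hat\nu I)^{1/2}F(L+\hat\nu I)^{1/2},\qquad\|F\|\le\epsilon:=C\varepsilon_n\le\tfrac12 .$$
We choose $C_1$ so that $\tau=8\epsilon\hat\nu$.

Write $(L+\hat\nu I)^{1/2}=L^{1/2}+\Delta$, where $\|\Delta\|\le\sqrt{\hat\nu}$. Put $M=I_r+U^\top FU$ and $H=\Delta FUM^{-1}$. Completing the square gives
$$\hat\Sigma-\Psi=\dot L+\Delta F\Delta-HMH^\top,\qquad\dot L:=(U\Lambda^{1/2}+H)M(U\Lambda^{1/2}+H)^\top .$$
The last two terms have total norm at most $2\epsilon\hat\nu$. Hence $\|\mathrm P^\perp_{\rm diag}(\hat\Sigma-\dot L)\|\le4\epsilon\hat\nu=\tau/2$.

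The range of $\dot L$ is that of $U+H\Lambda^{-1/2}$, and
$$\|H\Lambda^{-1/2}\|\le t:=2\epsilon\sqrt{\hat\nu/\lambda_r}.$$
If $t>1/100$, then (8) is trivial. Otherwise $\dot L$ has rank $r$ and $\lambda_r(\dot L)\ge\lambda_r/4$. An orthonormal basis $\dot U$ of its range satisfies $\|\sin\Theta(\dot U,U)\|\le t$. Its rows have norm at most $(\sqrt{\mu r/p}+t)/(1-t)\le1/20$.

Lemma 14 now gives $\operatorname{rank}\hat L\le r$ and $\|\hat L-\dot L\|\le2\tau$. Thus $\hat U_\perp^\top\hat L=0$, and
$$\lambda_r(\dot L)\,\|\hat U_\perp^\top\dot U\|\le\|\hat U_\perp^\top\dot L\|\le2\tau .$$
We conclude that $\|\sin\Theta(\hat U,U)\|\le t+8\tau/\lambda_r$, which implies (8). ∎

#### A.3.4 Proof of Theorem 10

A sample reveals more than $8k$ entries with probability at most $(e/8)^{8k}\le n^{-8}$. So, with probability at least $1/2$, every observed set $\Omega$ has size at most $8k$. We condition on such patterns. Assume for now that $\Lambda\succ0$, and write $\Sigma=O\Lambda O^\top$ with $O$ orthogonal.

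**Step 1: Fisher information.** For $a\ne b$, let $J=e_ae_b^\top-e_be_a^\top$. Write $\partial$ for the derivative at $t=0$ along $t\mapsto Oe^{tJ}$. Let $O_\Omega$ hold the rows of $O$ indexed by $\Omega$, and put
$$F=O_\Omega^\top(O_\Omega\Lambda O_\Omega^\top)^{-1}O_\Omega .$$
The Fisher information of one sample in this direction is
$$\tfrac12\operatorname{tr}\big[(\Sigma_\Omega^{-1}\partial\Sigma_\Omega)^2\big]=(\lambda_a-\lambda_b)^2(F_{aa}F_{bb}+F_{ab}^2)\le2(\lambda_a-\lambda_b)^2F_{aa}F_{bb}.$$

We claim that, when $O$ has the Haar distribution,
$$\operatorname{E}F_{aa}^2\le4/(\lambda_a+\rho)^2. \tag{22}$$
Since $\Lambda^{1/2}F\Lambda^{1/2}$ is a projector, $F_{aa}\le1/\lambda_a$. It remains to show that $\operatorname{E}F_{aa}^2\le\rho^{-2}$ when $\rho>0$.

Let $d=|\Omega|\ge 1$. The matrix $F$ depends only on the row space of $O_\Omega$. It therefore has the law of $G(G^\top\Lambda G)^{-1}G^\top$, where $G$ is a $p\times d$ standard Gaussian matrix with rows $g_l$. The weights $w_l=\lambda_l/(\lambda_l+\rho)$ lie in $[0,1]$, sum to $28k$, and satisfy $\rho w_l\le\lambda_l$. With $H=\sum_{l\ne a}w_lg_lg_l^\top$, we have $\rho F_{aa}\le g_a^\top H^{-1}g_a$. Since $g_a$ is independent of $H$,
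$$\rho^2\operatorname{E}F_{aa}^2\le3\operatorname{E}(\operatorname{tr}H^{-1})^2\le3d^2\operatorname{E}[(H^{-1})_{11}^2].$$

Now $1/(H^{-1})_{11}$ is the squared distance from the first column of $(\sqrt{w_l}\,G_{lj})_{l\neq a,\,j\le d}$ to the span of the other $d-1$ columns. Given those columns, it is a weighted sum of independent $\chi_1^2$ variables. Its weights $\beta_l$ lie in $[0,1]$, and their sum is $\sigma\ge28k-d\ge20k$. Using $1+2u\beta\ge(1+2u)^\beta$, its conditional inverse second moment is
$$\int_0^\infty u\prod_l(1+2u\beta_l)^{-1/2}du\le\int_0^\infty u(1+2u)^{-\sigma/2}du=\frac1{(\sigma-2)(\sigma-4)}\le\frac1{(16k)^2}.$$
As $d\le8k$, this proves (22). By Cauchy–Schwarz, the Haar average of the information in the whole sample is at most $8nI_{ab}$, where
$$I_{ab}:=\frac{(\lambda_a-\lambda_b)^2}{(\lambda_a+\rho)(\lambda_b+\rho)} .$$

**Step 2: an incoherent prior.** Let $\chi(z)=\min\{1,(2-z)_+\}$ and $u^2=8\log p/p$. Put $\varphi(O)=\chi(\max_{i,l}|O_{il}|/u)$. Under Haar measure, $\Pr(|O_{il}|>u)\le2e^{-pu^2/2}$. Hence $\varphi=1$ with probability at least $1/2$.

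Take the prior with density $\varphi^2/\operatorname{E}\varphi^2\le2$. On its support all entries of $O$ are at most $2u$ in absolute value, so $\Sigma\in\mathcal C(\Lambda)$. Each $\partial O_{il}$ is either zero or, up to sign, another entry of $O$. Thus $|\partial\varphi|\le2$ almost everywhere.

Let $\ell$ be the logarithm of the joint density of $O$ and the data. The likelihood score has conditional mean zero, so under the joint law
$$\operatorname{E}(\partial\ell)^2\le32+16nI_{ab}. \tag{23}$$

**Step 3: integration by parts.** Both targets have the form $O\Xi O^\top$, with $\Xi$ diagonal and $0\preceq\Xi\preceq I$. For (a), take $\Xi=\Lambda/\lambda_1$ and $a=1$. For (b), take the projector onto the first $s$ coordinates and $a=s$. In both cases $\Xi_a-\Xi_b\ge1/2$ for all $b>a$.

Let $T$ be an estimator of the target, which we may assume symmetric. Put $M=O^\top TO$ and $\mathrm{err}=\|M-\Xi\|$. Suppose that $\Pr(\mathrm{err}>\delta)\le1/50$ under the joint law, for some $0<\delta\le1/10$. For $b>a$, define
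$$f_b=M_{ab}\,\chi(\mathrm{err}/\delta).$$
We have $\partial M=MJ-JM$, and in particular $\partial M_{ab}=M_{aa}-M_{bb}$. Almost everywhere, the following hold.

* If $\mathrm{err}\le\delta$, then $\partial f_b\ge\frac12-2\delta\ge0.3$.
* If $\delta<\mathrm{err}<2\delta$, then $\|\partial M\|\le2.4$ and $|M_{ab}|\le2\delta$, so $|\partial f_b|\le8$.
* If $\mathrm{err}\ge2\delta$, then $\partial f_b=0$.

Thus $\operatorname{E}\partial f_b\ge0.3\cdot0.98-0.16>1/8$. The function $f_b$ is bounded and Lipschitz along the flow, so invariance of Haar measure gives $\operatorname{E}\partial f_b=-\operatorname{E}[f_b\,\partial\ell]$. Moreover, $\sum_{b>a}f_b^2\le4\delta^2$. By Cauchy–Schwarz and (23),
$$4\delta^2\ge\sum_{b>a}\frac{1}{64\,(32+16nI_{ab})}\gtrsim1\wedge\sum_{b>a}\frac1{nI_{ab}} .$$
If $\delta^2$ is a sufficiently small multiple of the right side, this is a contradiction. For that $\delta$ we have $\Pr(\mathrm{err}>\delta)>1/50$. Averaging over the patterns proves (b). It also proves (a), after multiplying by $\lambda_1^2$ and using $\lambda_1-\lambda_b\le\lambda_1$.

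**Step 4: singular spectra.** If $\lambda_p=0$, then $\rho>0$ and $\operatorname{rank}\Lambda>28k$. Apply the argument to data with spectrum $\Lambda+tI$, keeping $\Xi$ fixed. This does not increase any $I_{ab}$, so the same $\delta$ works. For almost every $O$, each $\Sigma_\Omega$ with $|\Omega|\le8k$ is nonsingular at $t=0$. The laws of the data therefore converge in total variation as $t\downarrow0$, and the bound passes to the limit. ∎

#### A.3.5 Proof of Corollary 11

We may assume $\underline\nu>0$. Let $\rho=\rho_{L+\omega^2I}(28k)$. Then $\rho\ge\rho_L(28k)$ and $p\omega^2/(\omega^2+\rho)\le28k$. Hence $\omega^2+\rho\gtrsim\underline\nu$. Theorem 10(b), applied to the spectrum of $L+\omega^2I$ with $s=r$, gives
$$\|\sin\Theta(\hat U,U)\|^2\gtrsim1\wedge\frac{(p-r)(\lambda_r+\underline\nu)\,\underline\nu}{n\lambda_r^2}.$$
Since $r\le p/2$, this is the claimed bound. ∎
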